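# A Sharp Step-Size Exponent for the N-block PCPM Algorithm with Convex Polynomial Coupling Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Liu proved that the $N$-block predictor corrector proximal multiplier method (PCPM) converges from every starting point when the coupling constraints are Lipschitz continuous. We determine what remains of this result for convex polynomial constraints of degree $p\ge2$, and more generally for constraints satisfying a subgradient bound of order $p>1$. For any convex objective, the algorithm converges from distance $R\ge1$ to a saddle point if its constant step size is at most $\kappa R^{-p(p-1)/(2p-1)}$. Here $\kappa$ depends only on $p$, the constraints and a bound on the primal solution. For quadratic constraints this gives $R^{-2/3}$, whereas localizing the Lipschitz theory gives $R^{-1}$. The exponent is optimal in the worst case over convex objectives and closed convex local sets. For each $p$, one fixed problem in four variables attains it at all small step sizes, and on that problem no constant step size gives global convergence.

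## 1 Introduction

We study the step size of a distributed algorithm for the block-separable convex problem

$$
\begin{aligned}
\underset{x_1,\dots,x_N}{\text{minimize}}\quad & f(x)=\sum_{i=1}^N f_i(x_i)\\
\text{subject to}\quad & x\in\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N,\qquad Ax=\sum_{i=1}^N A_ix_i=b,\\
& g_j(x)=\sum_{i=1}^N g_{ji}(x_i)\le 0,\quad j=1,\dots,M .
\end{aligned}\tag{1}
$$

The sets $\mathcal X_i\subset\mathbb R^{n_i}$ are closed and convex, the functions $f_i,g_{ji}:\mathbb R^{n_i}\to\mathbb R$ are convex, and $b\in\mathbb R^m$. No differentiability is assumed.

The PCPM algorithm is due to Chen and Teboulle [3], and its step-size range for linear constraints was enlarged in [1, 11]. Chen and Liu [4, Theorem 2.4] extended it to (1). They proved global convergence with a step size independent of the objective, provided that every $g_{ji}$ is Lipschitz continuous on $\mathcal X_i$. The related methods in [8, 14] make the same kind of assumption. It fails for quadratic constraints on the whole space, and in particular for the test problem in [4, Section 2.4], which has quadratic and quartic constraints.

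There are two established remedies. One changes the algorithm by adapting the step size [5, 10, 15]. The other keeps the algorithm and works in a neighborhood of the solution, as is done for a related method in [6]. Constraints of degree $p$ have Lipschitz modulus $O(R^{p-1})$ on a ball of radius $2R$. Localizing the proof in [4] therefore gives convergence from distance $R$ for step sizes of order $R^{-(p-1)}$. We know of no better guarantee for constant-step PCPM in this setting, and of no lower bound.

We show that the correct order is $R^{-\alpha}$, where

$$
\alpha=\frac{p(p-1)}{2p-1},\qquad\text{that is,}\qquad \frac1\alpha=\frac1{p-1}+\frac1p .\tag{2}
$$

| Coupling constraints | Step size from localizing [4] | Sharp worst-case order |
|---|---|---|
| convex quadratic | $R^{-1}$ | $R^{-2/3}$ |
| convex quartic | $R^{-3}$ | $R^{-12/7}$ |
| order $p$ (Assumption 2.2) | $R^{-(p-1)}$ | $R^{-p(p-1)/(2p-1)}$ |

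The worst case is taken over convex objectives and closed convex local sets. At these larger step sizes the distance to the saddle point can grow by a factor that is unbounded as $R\to\infty$, so the iterates cannot be confined to the initial ball.

Section 2 proves convergence for step sizes of order $R^{-\alpha}$. Section 3 constructs the matching example, and Section 4 discusses limitations. The longer proofs are in the appendices.

## 2 Extending the Convergence of the N-block PCPM Algorithm to Non-Lipschitz Constraints

### 2.1 N-block PCPM Algorithm

Write $c(x)=(Ax-b,g_1(x),\dots,g_M(x))$ and $\mathcal D=\mathbb R^m\times\mathbb R^M_+$. Let $\Pi$ be the projection onto $\mathcal D$, and let $\mathcal L(x,y)=f(x)+y^Tc(x)$. Norms are Euclidean or spectral. Given $\rho>0$ and $(x^0,y^0)\in\mathcal X\times\mathcal D$, Algorithm 1 of [4] is

$$
\begin{aligned}
&\textbf{(predictor)} && w^{k+1}=\Pi\big(y^k+\rho\,c(x^k)\big),\\
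&\textbf{(primal minimization)} && x^{k+1}=\arg\min_{x\in\mathcal X}\ \mathcal L(x,w^{k+1})+\tfrac1{2\rho}\|x-x^k\|^2,\\
&\textbf{(corrector)} && y^{k+1}=\Pi\big(y^k+\rho\,c(x^{k+1})\big).
\end{aligned}\tag{3}
$$

The primal minimization splits into $N$ independent sub-problems.

### 2.2 Convergence Analysis

Fix $p>1$ and let $q=p/(p-1)$.

**Assumption 2.1 (Saddle Point).** The function $\mathcal L$ has a saddle point $(x^*,y^*)$ on $\mathcal X\times\mathcal D$.

**Assumption 2.2 (Constraints of Order $p$).** There is a constant $G$ such that

$$
\|v\|^q\le G\big(1+\|x\|+[g_j(x)]_+\big)\qquad\text{for all } j,\ x\in\mathcal X,\ v\in\partial g_j(x).
$$

**Lemma 2.1 (Polynomial and Smooth Constraints).** A convex polynomial of degree at most $p$ satisfies Assumption 2.2. A convex function with Lipschitz gradient on $\mathbb R^n$ satisfies it with $p=2$.

*Proof.* Call the function $g$, and let $h(x)=g(x)-g(0)-\nabla g(0)^Tx\ge0$. Since $h(x)\le[g(x)]_++C(1+\|x\|)$, it suffices to show $\|\nabla h\|^q\le C(1+h)$. If the gradient is $L$-Lipschitz, then $\|\nabla h\|^2\le2Lh$.

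In the polynomial case, $0\le h(tx)\le h(x)$ for $t\in[0,1]$. Markov's inequality for polynomials on an interval gives $\nabla h(x)^Tx\le2p^2h(x)$. By convexity, for every $z$,

$$
\nabla h(x)^Tz\le h(z)+\nabla h(x)^Tx\le C(1+\|z\|^p)+2p^2h(x).
$$

The maximum of $\nabla h(x)^Tz-C\|z\|^p$ over $z$ is a positive constant times $\|\nabla h(x)\|^q$. ∎

Replacing $(f,c)$ by $(\rho f,\rho c)$ turns (3) into the same iteration with step size 1. We therefore state the next two results for $\rho=1$. Put

$$
c^k=c(x^k),\qquad d^k=x^k-x^{k-1},\qquad e^k=c^k-c^{k-1}.
$$

Strong convexity of the primal sub-problem gives

$$
2\big[\mathcal L(x^k,w^k)-\mathcal L(z,w^k)\big]\le\|x^{k-1}-z\|^2-\|x^k-z\|^2-\|d^k\|^2,\qquad z\in\mathcal X.\tag{4}
$$

The following estimate comes from [3, 4].

**Lemma 2.2 (Distance Estimate).** Let $\rho=1$, let $(\hat x,\hat y)$ be any saddle point, and put $E_k=\|x^k-\hat x\|^2+\|y^k-\hat y\|^2$. If $\|e^k\|\le\frac12\|d^k\|$, then

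$$
E_k\le E_{k-1}-\tfrac12\big(\|d^k\|^2+\|w^k-y^k\|^2+\|w^k-y^{k-1}\|^2\big).
$$

*Proof.* Inequality (4), the bound $\mathcal L(\hat x,w^k)\le\mathcal L(x^k,\hat y)$ and the two projections give

$$
\begin{aligned}
2(w^k-\hat y)^Tc^k&\le\|x^{k-1}-\hat x\|^2-\|x^k-\hat x\|^2-\|d^k\|^2,\\
2(\hat y-y^k)^Tc^k&\le\|y^{k-1}-\hat y\|^2-\|y^k-\hat y\|^2-\|y^k-y^{k-1}\|^2,\\
2(y^k-w^k)^Tc^{k-1}&\le\|y^k-y^{k-1}\|^2-\|w^k-y^k\|^2-\|w^k-y^{k-1}\|^2.
\end{aligned}
$$

Add these and use $2(y^k-w^k)^Te^k\le\frac12\|y^k-w^k\|^2+\frac12\|d^k\|^2$. ∎

We need a second monotone quantity, one that controls the constraint violation. Call $J$ a *Jacobian at $x$* if its rows are the rows of $A$ followed by one subgradient of each $g_j$ at $x$. By the sum rule [12, Theorem 23.8], for each $k\ge1$ there is a Jacobian $J^k$ at $x^k$ such that

$$
-d^k-(J^k)^Tw^k\in\partial(f+\iota_{\mathcal X})(x^k),\tag{5}
$$

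where $\iota_{\mathcal X}$ is the indicator function of $\mathcal X$. Let $I_k$ consist of all equality rows and of the inequality rows with $w^k_j>0$. Define

$$
\begin{aligned}
W_k&=\|d^k\|^2+\sum_{j\in I_k}\big[(c^k_j)^2-(e^k_j)^2\big]+2(w^k)^T(J^kd^k-e^k),\\
Q_k&=\|d^k\|+\|w^{k+1}-w^k\|+\|[g(x^k)]_+\|.
\end{aligned}
$$

**Proposition 2.3 (Monotone Residual).** Let $\rho=1$ and $k\ge1$.

(i) If $\|J^k\|\le1$, then $W_{k+1}\le W_k$ and $\|d^{k+1}\|\le Q_k$.

(ii) If $\|e^k\|\le\frac12\|d^k\|$, then $Q_k^2\le16W_k$.

(iii) In all cases, $W_{k+1}\le\|d^{k+1}\|^2+\|c^{k+1}\|^2+2Q_k\big(\|d^{k+1}\|+\|e^{k+1}\|\big)$.

*Proof.* See Appendix A.1. ∎

**Theorem 2.4 (Convergence from Distance $R$).** Let Assumptions 2.1 and 2.2 hold, with $\|x^*\|\le B$. There is $\kappa>0$, depending only on $p$, $B$ and the constraints, with the following property. If

$$
R\ge1,\qquad\|(x^0,y^0)-(x^*,y^*)\|\le R,\qquad0<\rho\le\kappa R^{-\alpha},
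$$

then the sequence $(x^k,y^k)$ generated by (3) converges to a saddle point.

*Proof.* See Appendix A.2. ∎

The proof has three parts. During an initial period, each constraint is shown to have at most one exceptionally large violation. Between these violations we find an iteration with a small residual. Proposition 2.3 then keeps the residual small forever.

The second part combines the suffix averaging of Shamir and Zhang [13] with the covering argument behind the one-sided Hardy–Littlewood maximal inequality. Monotone residuals are known for the extragradient method [2, 7]. The idea of bounding a local modulus by a quantity controlled along the trajectory appears in [9].

## 3 Attaining the Exponent on a Two-block Problem

### 3.1 The Problem

Take the blocks $x_1=(s,z)$ and $x_2=(u,v)$, and define

$$
f_1(s,z)=\max_{t\ge0}\big\{ts-t^pz-t^{p+1}\big\}.
$$

This function is finite, convex and nonnegative on $\mathbb R^2$, and it is positive when $s>0$. Consider

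$$
\begin{aligned}
\text{minimize}\quad&f_1(s,z)+\cosh(u-v)\\
\text{subject to}\quad&(s,z)\in\mathcal X_1=\big\{|z|^p\le\tfrac54s\big\},\qquad(u,v)\in\mathbb R^2,\\
&g(x)=\big(|z|^p-s\big)+|u|^p\le0.\qquad(\mu)
\end{aligned}\tag{6}
$$

The problem does not depend on $\rho$. For even $p$, its coupling constraint is a convex polynomial of degree $p$. Slater's condition holds at $(1,0,0,0)$. Assumption 2.2 holds because $|z|^p+|u|^p\le[g(x)]_++\|x\|$.

The origin is feasible and is the only minimizer of the objective on $\mathcal X$, so $(x^*,\mu^*)=(0,0)$ is a saddle point. It is the only one, since $f_1(s,0)=O(s^{1+1/p})$ rules out a positive multiplier. Thus (6) satisfies all the assumptions of [4, Theorem 2.4] except Lipschitz continuity.

### 3.2 Divergence Analysis

**Theorem 3.1 (Divergence).** Fix $p>1$ and apply (3) to problem (6).

(i) For every $\rho>0$ there is a feasible $x^0$ such that, with $\mu^0=0$, the norms $\|x^k\|$ tend to infinity at least geometrically.

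(ii) There are $\rho_0>0$ and $C_0$, depending only on $p$, such that for every $\rho\le\rho_0$ this point can be chosen with $\|x^0\|\le C_0\rho^{-1/\alpha}$.

*Proof.* See Appendix B. ∎

**Corollary 3.2 (Sharp Radius).** For problem (6), let $R(\rho)$ be the supremum of the radii $R$ such that (3) converges from every point of $\mathcal X\times\mathcal D$ within distance $R$ of the saddle point. Then

$$
R(\rho)=\Theta\big(\rho^{-\frac1{p-1}-\frac1p}\big)\qquad\text{as }\rho\to0 .
$$

Hence $\alpha$ in Theorem 2.4 cannot be replaced by a smaller number, even if $\kappa$ may depend on the objective.

*Proof.* For small $\rho$, Theorems 2.4 and 3.1 give $(\kappa/\rho)^{1/\alpha}\le R(\rho)\le C_0\rho^{-1/\alpha}$. ∎

Informally, the exponent combines two effects. One primal step of length $R$ creates a multiplier of order $\rho R^p$, which then slowly carries the primal iterate to distance $\rho R^p$. There the constraint has slope of order $(\rho R^p)^{1/q}$ on the boundary of the feasible set. The iteration becomes unstable once this slope exceeds $1/\rho$, which gives (2).

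## 4 Conclusion and Future Works

The Lipschitz assumption in the global convergence theorem of [4] cannot be removed. For constraints of order $p$, global convergence is replaced by convergence on a ball whose worst-case radius has order $\rho^{-1/(p-1)-1/p}$. This exceeds the radius given by localization by the factor $\rho^{-1/p}$.

Our results concern the synchronous algorithm with exact sub-problem solutions and one constant step size. We have not optimized $\kappa$. The example has a non-quadratic objective and a curved local set, so the radius may be larger for narrower classes, such as quadratic objectives and constraints with $\mathcal X=\mathbb R^n$. We leave that question open.

## A Proofs in Section 2.2

### A.1 Proof of Proposition 2.3

By convexity, the following inequalities hold componentwise, with equality in the equality rows:

$$
e^k\le J^kd^k,\qquad J^kd^{k+1}\le e^{k+1}.\tag{7}
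$$

Monotonicity of $\partial(f+\iota_{\mathcal X})$ and (5) give

$$
(w^{k+1})^TJ^{k+1}d^{k+1}-(w^k)^TJ^kd^{k+1}+(d^{k+1}-d^k)^Td^{k+1}\le0.\tag{8}
$$

**Part (i).** Put $\tau=J^k(d^k-d^{k+1})$, so that $\|\tau\|\le\|d^{k+1}-d^k\|$. Doubling (8) yields

$$
\|d^{k+1}\|^2+2(w^{k+1})^TJ^{k+1}d^{k+1}\le\|d^k\|^2+2(w^k)^TJ^kd^k-2(w^k)^T\tau-\|\tau\|^2.
$$

Fix a row $j$. Write $s,e,e',w,w',y^-,y,\tau$ for the $j$-th entries of $c^k,e^k,e^{k+1},w^k,w^{k+1},y^{k-1},y^k,\tau$. Then $W_{k+1}-W_k\le\sum_j\Delta_j$, where

$$
\Delta_j=(s^2+2se')\mathbf 1_{j\in I_{k+1}}-(s^2-e^2)\mathbf 1_{j\in I_k}-2w'e'+2we-2w\tau-\tau^2.
$$

By (7), $\beta=e'-e+\tau$ is nonnegative, and it vanishes in equality rows. We use two facts about the projections.

- If $j\in I_k$, then $w+e=y^-+s$.
- If $j\in I_{k+1}$, then $w'=y+s$ and $y=y^-+s$. Indeed, in an inequality row, $y=0$ would force $s\le0$ and hence $w'=0$.

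*Case 1: $j\in I_k\cap I_{k+1}$.* Here $y=w+e$ and $w'=w+e+s$. Substitution gives

$$
\Delta_j=-(e-\tau)^2-2y\beta\le0.
$$

*Case 2: $j\in I_k\setminus I_{k+1}$.* Here $w'=0$, so

$$
\Delta_j=(w+e)^2-s^2-(w+\tau)^2.
$$

We have $y^-\ge0$ and $y^-+2s\le y+s\le0$. Thus $s\le w+e\le-s$, and $\Delta_j\le0$.

*Case 3: $j\in I_{k+1}\setminus I_k$.* Here $w=0$, so $y^-+c_j^{k-1}\le0$, which means $e\ge y$. Also $|s|\le y$, because $y-s=y^-\ge0$ and $y+s>0$. Since $e'\ge e-\tau\ge y-\tau$,

$$
\Delta_j=s^2-2ye'-\tau^2\le-(y-\tau)^2\le0.
$$

*Case 4: $j\notin I_k\cup I_{k+1}$.* Here $\Delta_j=-\tau^2\le0$.

Therefore $W_{k+1}\le W_k$.

Next, the function $\mathcal L(\cdot,w^{k+1})+\iota_{\mathcal X}$ has the subgradient $-d^k+(J^k)^T(w^{k+1}-w^k)$ at $x^k$ and the subgradient $-d^{k+1}$ at $x^{k+1}$. Monotonicity gives

$$
\|d^{k+1}\|\le\|d^k\|+\|J^k\|\,\|w^{k+1}-w^k\|\le Q_k.
$$

**Part (ii).** Let $\sigma^2=\sum_{j\in I_k}(c_j^k)^2$. The last term of $W_k$ is nonnegative by (7), so $W_k\ge\frac34\|d^k\|^2+\sigma^2$.

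In every row, $|y-w|\le|e|$ and $|w'-y|\le|s|$. If $j\notin I_k$, then $w=0$ and $c_j^{k-1}\le0$, so $[s]_+\le|e|$ and $0\le w'\le2|e|$. Consequently

$$
\|w^{k+1}-w^k\|\le\sigma+2\|e^k\|,\qquad\|[g(x^k)]_+\|\le\sigma+\|e^k\|.
$$

Hence $Q_k\le\frac52\|d^k\|+2\sigma\le4\sqrt{W_k}$ by the Cauchy–Schwarz inequality.

**Part (iii).** By (7) and (8),

$$
(w^{k+1})^T(J^{k+1}d^{k+1}-e^{k+1})\le(w^k-w^{k+1})^Te^{k+1}+(d^k)^Td^{k+1}.
$$

Insert this bound in the definition of $W_{k+1}$. ∎

### A.2 Proof of Theorem 2.4

The letter $C$ denotes constants that depend only on $p$, $B$ and the constraints. The number $\eta\in(0,1)$ will be taken small in terms of these constants, which do not depend on it. Set

$$
\kappa=\min\{\eta^2,\eta^{2\alpha/p}\},\qquad\ell=\rho^{-1/(p-1)},\qquad r=(\eta^2/\rho)^{1/p}.
$$

The step-size condition and (2) give

$$
r\ge1,\qquad R\le\ell r,\qquad\rho\le\rho r\le\rho r^p=\eta^2 .
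$$

**Step 1: rescaling.** Define

$$
\tilde x=\frac{x-x^*}{\ell},\quad(\tilde y,\tilde w)=\frac{(y,w)}\ell,\quad\tilde c(\tilde x)=\frac\rho\ell\,c(x),\quad\tilde f(\tilde x)=\frac\rho{\ell^2}\big(f(x)-f(x^*)\big).
$$

In these variables the iteration is (3) with step size 1, and Jacobians are multiplied by $\rho$. We drop the tildes, so that $\rho$ is now only a parameter. We have $x^*=0$, $f(0)=0$ and $\|(x^0,y^0-y^*)\|\le r$.

Since $\rho^{q-1}\ell=1$, Assumption 2.2 shows that every Jacobian $J$ at a point $x\in\mathcal X$ satisfies

$$
\|J\|^q\le C\big(\rho^q+\rho\|x\|+\|[g(x)]_+\|\big).\tag{9}
$$

Convexity and $g(0)\le0$ give $\|[g(x)]_+\|\le\|J\|\|x\|$. Together with (9), this implies $\|J\|\le C(1+\|x\|)^{p-1}$.

Choose a Jacobian $J_*$ at $0$ with $-J_*^Ty^*\in\partial(f+\iota_{\mathcal X})(0)$, and define

$$
a(x)=c(0)+J_*x,\qquad h(x)=c(x)-a(x),\qquad\varphi(x)=f(x)+(y^*)^TJ_*x.
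$$

On $\mathcal X$ we have $\varphi\ge0$ and $h\ge0$, and $h$ vanishes in the equality rows. Moreover,

$$
\|c(0)\|+\|J_*\|\le C\rho,\qquad\|h(x)\|\le C(1+\|x\|)^p.\tag{10}
$$

By complementary slackness,

$$
\mathcal L(x,w)=\varphi(x)+w^Th(x)+(w-y^*)^Ta(x).\tag{11}
$$

Write $\sigma_k=\|c^k\|$ and $\mathcal L_k=\mathcal L(x^k,w^k)$. Nonexpansiveness of $\Pi$ gives

$$
\|y^k-y^{k-1}\|\le\sigma_k,\qquad\|w^{k+1}-y^k\|\le\sigma_k.\tag{12}
$$

**Step 2: the initial period.** Let $T=\lceil r/\eta\rceil\le2r/\eta$. We show by induction on $t\le T$ that

$$
\|J_*^T(w^k-y^*)\|\le\eta\qquad\text{for }1\le k\le t.\tag{13}
$$

The statement is empty for $t=0$. Assume it for some $t\le T$. For $1\le k\le t$, inequality (4) with $z=0$ and (11) give

$$
2\big[\varphi(x^k)+(w^k)^Th(x^k)\big]+\|x^k\|^2\le\|x^{k-1}\|^2+2\eta\|x^k\|.
$$

Thus $\|x^k\|\le\|x^{k-1}\|+2\eta$, so $\|x^k\|\le5r$ for $k\le t$. Summing gives

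$$
\sum_{k=1}^t\big[\varphi(x^k)+(w^k)^Th(x^k)\big]\le11r^2.\tag{14}
$$

By (10), $\|a(x^k)\|\le C\rho r\le C\eta^2$. Hence $\sum_{k=0}^t\|a(x^k)\|\le C\eta r\le r$.

For an inequality row $j$, let $t_j$ be the first $k\le t$ with $\sum_{i=1}^kh_j(x^i)\ge3r$, if there is one. For $t_j<k\le t$,

$$
y_j^{k-1}\ge\sum_{i=1}^{k-1}c_j^i\ge2r,\qquad w_j^k\ge y_j^{k-1}+a_j(x^{k-1})\ge r .
$$

By (14), the values $h_j(x^k)$ with $t_j<k\le t$ sum to at most $11r$. Whether or not $t_j$ exists, we obtain

$$
\sum_{1\le k\le t,\ k\ne t_j}h_j(x^k)\le14r.\tag{15}
$$

The terms with $k=0$ and $k=t_j$ are at most $Cr^p$ by (10). Therefore $\sum_{k=0}^t\sigma_k\le Cr^p$, and (12) gives

$$
\|y^k-y^*\|+\|w^{k+1}-y^*\|\le Cr^p\qquad(0\le k\le t).\tag{16}
$$

In particular $\|J_*^T(w^{t+1}-y^*)\|\le C\rho r^p=C\eta^2\le\eta$. This completes the induction, so (14)–(16) hold with $t=T$.

For $1\le k\le T$, the last term of (11) at $(x^k,w^k)$ has absolute value at most $Cr^p\cdot\rho r=C\eta^2r$. Hence

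$$
\mathcal L_k\ge-C\eta^2r\quad(1\le k\le T),\qquad\sum_{k=1}^T|\mathcal L_k|\le Cr^2.\tag{17}
$$

**Step 3: an iteration with a small residual.** There are at most $M$ indices $t_j$, and $T\ge1/\eta$ is large. So $\{1,\dots,T\}$ contains an interval $\{t_0,\dots,t_0+T'\}$ that avoids all of them, with $T'$ even and $T'\ge T/(2M+2)$. In particular $r\le C\eta T'$. By (15), the sum of $\sigma_k$ over this interval is at most $C_1\eta T'$ for a constant $C_1$.

Put $\vartheta=10C_1\eta$. Call $t\in\{t_0+1,\dots,t_0+T'\}$ *quiet* if

$$
\sum_{i=l}^t\sigma_i\le\vartheta(t-l+1)\qquad\text{for all }l\in\{t_0,\dots,t\}.
$$

At most $T'/10$ of these indices are not quiet. To see this, take the largest one, remove an interval $\{l,\dots,t\}$ that violates the inequality, and repeat to the left of $l$. The removed intervals are disjoint, cover all indices that are not quiet, and have total length at most $C_1\eta T'/\vartheta$.

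Let $t$ be quiet and let $t_0<l<k\le t$. By (12),

$$
\mathcal L(x^l,w^k)-\mathcal L_l\le\sigma_l\|w^k-w^l\|\le2\sigma_l\sum_{i=l-1}^{k-1}\sigma_i\le4\vartheta\sigma_l(t-l+1).
$$

Summing (4) with $z=x^l$ over $k=l+1,\dots,t$ now gives

$$
\sum_{k=l+1}^t\Big(\mathcal L_k-\mathcal L_l+\tfrac12\|d^k\|^2\Big)\le4\vartheta\sigma_l(t-l)(t-l+1).\tag{18}
$$

Let $\bar{\mathcal L}_l$ be the average of $\mathcal L_l,\dots,\mathcal L_t$. Then (18) implies

$$
\bar{\mathcal L}_{l+1}-\mathcal L_l\le4\vartheta\sigma_l(t-l+1),\qquad\bar{\mathcal L}_{l+1}-\bar{\mathcal L}_l=\frac{\bar{\mathcal L}_{l+1}-\mathcal L_l}{t-l+1}\le4\vartheta\sigma_l.
$$

If $s<t$ is also quiet, then $\sigma_s\le\vartheta$, and therefore

$$
\mathcal L_t=\bar{\mathcal L}_t\le\bar{\mathcal L}_{s+1}+4\vartheta\sum_{l=s+1}^{t-1}\sigma_l\le\mathcal L_s+12\vartheta^2(t-s).\tag{19}
$$

If in addition $t=s+1$, then (18) gives the stronger bound

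$$
\mathcal L_t+\tfrac12\|d^t\|^2\le\mathcal L_{t-1}+8\vartheta^2.\tag{20}
$$

The first half of $\{t_0+1,\dots,t_0+T'\}$ contains at least $2T'/5$ quiet indices. By (17), one of them, $s_0$, has $\mathcal L_{s_0}\le Cr^2/T'\le C\eta^2T'$. In the second half, at least $3T'/10$ indices $t$ have both $t-1$ and $t$ quiet.

Sum over consecutive quiet indices starting from $s_0$, using (20) for adjacent pairs and (19) for the others. By the lower bound in (17), the sum of $\|d^t\|^2$ over the adjacent pairs is at most $C\eta^2T'$. So some $k_0\le T$ satisfies $\|d^{k_0}\|+\sigma_{k_0-1}+\sigma_{k_0}\le C\eta$.

Let $E_k$ refer to the saddle point $(0,y^*)$. By (12) and (16), there is a constant $C_2$ such that, with $\varepsilon=C_2\eta$,

$$
Q_{k_0}\le\varepsilon,\qquad\sigma_{k_0}\le\varepsilon,\qquad\rho\sqrt{E_{k_0}}\le C\eta^2.\tag{21}
$$

**Step 4: the residual stays small.** We show by induction that for all $k\ge k_0$,

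$$
E_k\le E_{k_0},\qquad Q_k\le10\varepsilon.\tag{22}
$$

Assume (22) up to $k$. By (9) and (21), $\|J^k\|^q\le C\eta$, so $\|J^k\|\le\frac14$. Proposition 2.3(i) gives $\|d^{k+1}\|\le Q_k\le10\varepsilon$ and $W_{k+1}\le W_k$.

By (7), $\|[g(x^{k+1})]_+\|\le Q_k+\|J^{k+1}\|\|d^{k+1}\|$. Applying (9) at $x^{k+1}$ yields

$$
\|J^{k+1}\|^q\le C\eta\big(1+\|J^{k+1}\|\big).
$$

Since $q>1$, this forces $\|J^{k+1}\|\le\frac14$ for small $\eta$. Each entry of $e^{k+1}$ lies between the corresponding entries of $J^kd^{k+1}$ and $J^{k+1}d^{k+1}$, so

$$
\|e^{k+1}\|\le\tfrac12\|d^{k+1}\|.\tag{23}
$$

Lemma 2.2 now gives $E_{k+1}\le E_k$.

At $k=k_0$ these bounds read $\|d^{k_0+1}\|\le\varepsilon$, $\|e^{k_0+1}\|\le\varepsilon/2$ and $\sigma_{k_0+1}\le3\varepsilon/2$. Thus $W_{k_0+1}\le\frac{25}4\varepsilon^2$ by Proposition 2.3(iii). By Proposition 2.3(ii),

$$
Q_{k+1}\le4\sqrt{W_{k+1}}\le4\sqrt{W_{k_0+1}}\le10\varepsilon .
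$$

This proves (22) and (23) for all $k\ge k_0$.

**Step 5: convergence.** By (23), Lemma 2.2 applies for all $k>k_0$ and every saddle point. Hence the sequence is bounded, and $d^k$, $w^k-y^k$ and $y^k-y^{k-1}$ tend to zero. For $z\in\mathcal X$ and $y\in\mathcal D$, the optimality conditions in (3) give

$$
\begin{aligned}
\mathcal L(x^k,w^k)-\mathcal L(z,w^k)&\le(d^k)^T(z-x^k),\\
\mathcal L(x^k,y)-\mathcal L(x^k,y^k)&\le(y^k-y^{k-1})^T(y-y^k).
\end{aligned}
$$

Passing to the limit shows that every cluster point is a saddle point. The distance to such a cluster point is nonincreasing for $k\ge k_0$, so the whole sequence converges to it. ∎

## B Proofs in Section 3.2

### B.1 Two Lemmas on Problem (6)

In this appendix iteration numbers are subscripts, and $\nu$ denotes the predictor. With $\ell=\rho^{-1/(p-1)}$, write

$$
s=\ell^pS,\qquad(z,u,v)=\ell\,(Z,U,V),\qquad(\mu,\nu)=\ell\,(\hat\mu,\hat\nu).
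$$

Put $H_k=|Z_k|^p+|U_k|^p$ and $\Gamma_k=H_k-S_k$. The dual updates become

$$
\hat\nu_{k+1}=[\hat\mu_k+\Gamma_k]_+,\qquad\hat\mu_{k+1}=[\hat\mu_k+\Gamma_{k+1}]_+.
$$

For every $\nu\ge0$, the origin minimizes $\cosh(u-v)+\nu|u|^p$. Proximal maps are nonexpansive, so $\|(U_k,V_k)\|$ is nonincreasing.

Since $f_1(\ell^pS,\ell Z)=\ell^{p+1}f_1(S,Z)$, the point $(S_{k+1},Z_{k+1})$ minimizes

$$
f_1(S,Z)+\hat\nu_{k+1}\big(|Z|^p-S\big)+\frac{(S-S_k)^2}{2\rho^2}+\frac{(Z-Z_k)^2}2
$$

over $\mathcal X_1$. We always take $Z_0=0$. If $Z_k\ge0$, replacing $Z$ by $|Z|$ does not increase this objective. Hence $Z_k\ge0$ for all $k$.

At a point of $\mathcal X_1$ with $Z\ge0$, the maximum defining $f_1$ is attained at a unique $T\ge0$, which solves $S=pT^{p-1}Z+(p+1)T^p$. Thus $\nabla f_1=(T,-T^p)$ there. Using $Z\le\frac54S^{1/p}$, we get

$$
(3p+1)^{-q}S\le T^p\le S.\tag{24}
$$

Drop the subscript $k+1$, and let $\omega\ge0$ be the multiplier of the constraint $|Z|^p\le\frac54S$. The optimality conditions are

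$$
S-S_k=\rho^2\big(\hat\nu-T+\tfrac54\omega\big),\tag{25}
$$

$$
Z-Z_k+p(\hat\nu+\omega)Z^{p-1}=T^p.\tag{26}
$$

Fix $\bar\rho\ge\max\{1,\rho\}$ and put $\bar Z=(11+\bar\rho^2)^q$.

**Lemma B.1 (Two Regimes).** There is $\bar S\ge10(\bar Z+1)$, depending only on $p$ and $\bar\rho$, for which the following hold.

(i) If $\hat\nu=0$ and $S_k\ge\bar S$, then $Z^p=\frac54S$ and $S\ge\big(1-\frac{\min\{\rho^2,1\}}{100}\big)S_k$.

(ii) If $\hat\nu\ge\frac1{10}\max\{S_k,\bar S\}$, then $\omega=0$ and

$$
\tfrac12\rho^2\hat\nu\le S-S_k\le\rho^2\hat\nu,\qquad\hat\nu Z^{p-1}\le S+Z_k,\qquad Z^p\le\bar Z.
$$

*Proof.* We take $\bar S$ sufficiently large throughout.

(i) If $S<S_k$, then (24) and (25) give $S\ge S_k-\rho^2S_k^{1/p}$. This proves the bound on $S$. If $Z^p<\frac54S$, then $\omega=0$, and (24) and (26) give $(3p+1)^{-q}S\le Z\le\frac54S^{1/p}$. This is impossible for large $S$.

(ii) If $S\le S_k$, then $T\le(10\hat\nu)^{1/p}<\hat\nu$, which contradicts (25). So $S>S_k$.

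Suppose $\omega>0$. Then $Z=(5S/4)^{1/p}>Z_k$, and (26) gives $\hat\nu+\omega\le S^{1/p}$. In particular $S$ is large. But (25) gives $S\le(10+2\bar\rho^2)S^{1/p}$, a contradiction.

Thus $\omega=0$, $S\le(10+\bar\rho^2)\hat\nu$ and $T\le S^{1/p}\le\hat\nu/2$. The first two claims follow from (25) and (26). Finally, $Z_k\le(25\hat\nu/2)^{1/p}\le\hat\nu$, so $Z^{p-1}\le11+\bar\rho^2$. ∎

Call $k$ an *escape index* if

$$
\hat\nu_{k+1}=0,\qquad\hat\mu_k\le\tfrac12S_k,\qquad S_k\ge\bar S,\qquad\|(U_k,V_k)\|\le1.
$$

**Lemma B.2 (Escape).** If $k$ is an escape index, then so is $k+2$. Moreover, $S_{k+1}\ge0.99S_k$ and $S_{k+2}\ge(1+\rho^2/5)S_k$.

*Proof.* Lemma B.1(i) gives $S_{k+1}\ge0.99S_k$ and $\frac14S_{k+1}\le\Gamma_{k+1}\le\frac14S_{k+1}+1$. Since $\bar S\ge130$,

$$
\tfrac14S_{k+1}\le\hat\mu_{k+1}\le\tfrac45S_{k+1},\qquad\hat\nu_{k+2}\ge\tfrac12S_{k+1}.
$$

Lemma B.1(ii) applies to the next step. Together with part (i), it gives

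$$
S_{k+2}\ge(1+\rho^2/4)S_{k+1}\ge(1+\rho^2/5)S_k,\qquad\Gamma_{k+2}\le\bar Z+1-S_{k+1}\le-\tfrac45S_{k+1}.
$$

Therefore $\hat\mu_{k+2}=\hat\nu_{k+3}=0$. ∎

### B.2 Proof of Theorem 3.1

By Lemma B.2, it suffices to produce an escape index. For part (i), take $S_0=\bar S$ and set all other coordinates to zero. Then $0$ is an escape index.

For part (ii), take $\bar\rho=1$. We choose $\Lambda\ge2\bar S$ large in terms of $p$, and then $\rho$ small in terms of $p$ and $\Lambda$. The symbols $O$ and $o$ refer to $\rho\to0$ with $p$ and $\Lambda$ fixed, uniformly in the iteration number.

**Step 1: a reference orbit.** Put

$$
\theta=\arcsin\rho,\qquad\zeta=e^{\mathrm i\theta}\cos\theta,\qquad\xi_k=\hat\mu_k+\mathrm iS_k\cot\theta .
$$

Suppose that in step $k+1$ we have $\omega=0$ and neither dual projection is active. Then

$$
S_{k+1}=S_k\cos^2\theta+\rho^2(\hat\mu_k+H_k-T_{k+1}),\qquad\hat\mu_{k+1}=\hat\mu_k-S_{k+1}+H_{k+1}.\tag{27}
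$$

Without the terms $H$ and $T$, this recursion is exactly $\xi_{k+1}=\zeta\xi_k$. Since $|-1+\mathrm i\cot\theta|=1/\rho$,

$$
|\xi_{k+1}-\zeta\xi_k|\le H_{k+1}+\rho(H_k+T_{k+1}).\tag{28}
$$

Let $\psi=\arctan(\frac13\tan\theta)\ge\theta/3$. Choose the integer $K\le2/\rho$ with $\frac\pi2-\psi-(K-1)\theta\in[\theta,2\theta)$. For $1\le k\le K$, define

$$
\xi_k^\circ=\mu_k^\circ+\mathrm iS_k^\circ\cot\theta:=\zeta^{k-K}\Lambda\big(\tfrac13+\mathrm i\cot\theta\big).
$$

Then $\mu_K^\circ=\Lambda/3$, $S_K^\circ=\Lambda$ and $\arg\xi_1^\circ\in[\theta,2\theta)$. Since $\cos^K\theta\to1$, we have $|\xi_k^\circ|=(1+o(1))\Lambda/\rho$. Using $\sin t\ge2t/\pi$ on $[0,\pi/2]$, we get

$$
\mu_k^\circ=|\xi_k^\circ|\sin\big(\psi+(K-k)\theta\big)\ge\tfrac16\Lambda(K-k+1).\tag{29}
$$

**Step 2: the starting point.** Take $Z_0=U_0=\hat\mu_0=0$ and

$$
S_0=S_1^\circ\cos^2\theta-\rho^2\mu_1^\circ=\rho|\xi_1^\circ|\sin(\arg\xi_1^\circ-\theta)\in[0,2\Lambda\rho].
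$$

For any $V_0$, this point is feasible and $\hat\nu_1=0$. In particular $(S_1,Z_1)$ does not depend on $V_0$. The origin minimizes $f_1$ on $\mathcal X_1$, so nonexpansiveness gives $S_1\le S_0$. By (25), $S_1\ge S_0-\rho^2$.

Define $U_1>0$ by $U_1^p=\mu_1^\circ+S_1-Z_1^p$, so that $U_1^p=(1+o(1))\Lambda/\rho$. In the original variables, set

$$
u_1=\ell U_1,\qquad v_1=u_1+\operatorname{arsinh}(u_1/\rho),\qquad v_0=u_1+v_1 .
$$

Then $u_1+\rho\sinh(u_1-v_1)=0$ and $v_1-v_0-\rho\sinh(u_1-v_1)=0$. So $(u_1,v_1)$ is indeed the iterate that follows $(0,v_0)$. It follows that $\hat\mu_1=\mu_1^\circ$ and $\hat\nu_2=2\mu_1^\circ$.

Since $v_1-u_1=O(\log(1/\rho))$, we have $v_0\le3u_1$. Also $s_0=\ell^pS_0\le2\Lambda\ell$. Thus

$$
\|x^0\|\le2\Lambda\ell+3\ell(2\Lambda/\rho)^{1/p}\le C_0\rho^{-1/\alpha}.
$$

**Step 3: the second iteration.** The numbers $|u_k|$ and $|v_k|$ are all at most $v_0\le3u_1$. The optimality condition for $v_2$, and its sum with the condition for $u_2$, give

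$$
\rho|\sinh(u_2-v_2)|\le6u_1,\qquad\rho\,\nu_2|u_2|^{p-1}\le12u_1 .
$$

As $\hat\nu_2\ge U_1^p$, these become

$$
|U_2-V_2|=O\big(\rho^{1/(p-1)}\log(1/\rho)\big)=o(\rho^{1/p}),\qquad|U_2|\le12^{1/(p-1)}/U_1.
$$

For large $\Lambda$ and small $\rho$, we conclude that

$$
\|(U_k,V_k)\|\le\rho^{1/p}\qquad\text{for all }k\ge2.\tag{30}
$$

In the first block, Lemma B.1(ii) applies and gives $S_2=S_1+\rho^2(2\mu_1^\circ-T_2)=O(\rho)$. By the choice of $S_0$, we have $S_2^\circ=S_0+2\rho^2\mu_1^\circ$. Hence $|S_2-S_2^\circ|\le2\rho^2$.

Also $H_2\le\frac54S_2+\rho=o(1)$, $\hat\mu_2=\mu_1^\circ-S_2+H_2$ and $\mu_2^\circ=\mu_1^\circ-S_2^\circ$. Therefore $|\xi_2-\xi_2^\circ|\le H_2+2\rho\le1$.

**Step 4: following the reference orbit.** We claim that

$$
|\xi_k-\xi_k^\circ|\le\Lambda/100\qquad(2\le k\le K).\tag{31}
$$

Assume this for the indices $2,\dots,k$, where $k<K$, and let $l$ be one of them. Then $S_l\le1.1\Lambda$. By (29),

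$$
(\hat\mu_l-S_l)\cos^2\theta=\operatorname{Re}(\zeta\xi_l)\ge\mu_{l+1}^\circ-\frac\Lambda{100}\ge\frac{\Lambda(K-l)}7.
$$

So the predictor projection is inactive, and

$$
\hat\nu_{l+1}\ge\tfrac17\Lambda(K-l)\ge\tfrac1{10}\max\{S_l,\bar S\}.
$$

Lemma B.1(ii) applies. Since $\hat\nu_{l+1}\le\hat\mu_l+H_l=O(1/\rho)$, it gives $S_{l+1}=S_l+O(\rho)\le1.2\Lambda$. In particular $\hat\mu_l-S_{l+1}>0$, so the corrector projection is also inactive, and (28) holds at $l$.

For large $\Lambda$ we have $Z_l\le(1.4\Lambda)^{1/p}\le0.8\Lambda$. Lemma B.1(ii), (24) and (30) then give

$$
H_{l+1}\le\Big(\frac{14}{K-l}\Big)^q+\rho,\qquad T_{l+1}\le(2\Lambda)^{1/p}.
$$

Sum (28) over $l=2,\dots,k$, using $|\zeta|\le1$ and $K\rho\le2$:

$$
|\xi_{k+1}-\xi_{k+1}^\circ|\le6+2\cdot14^q\sum_{i\ge1}i^{-q}+2(2\Lambda)^{1/p}.
$$

Since $p>1$ and $q>1$, the right side is at most $\Lambda/100$ once $\Lambda$ is large in terms of $p$ alone. This proves (31).

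**Step 5: escape.** By (31), $\hat\mu_K\le0.35\Lambda$ and $S_K\ge0.99\Lambda\ge\bar S$. Hence $\hat\mu_K\le S_K/2$, and

$$
\hat\mu_K+\Gamma_K\le\bar Z+1-\tfrac12S_K\le0,
$$

so $\hat\nu_{K+1}=0$. Together with (30), this shows that $K$ is an escape index. ∎
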